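# A One-Round Proof of the Regret Bounds for Parallel Satisficing Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Satisficing Thompson sampling aims at a point that is cheap to learn, and recomputes this target whenever new data arrive. Song and Jiang stated discounted and undiscounted Bayesian regret bounds for its synchronous and asynchronous parallel versions. In this work, we derive all four bounds, with their original constants, from one inequality about a single round. The potential is the square root of the minimal rate-distortion loss, and the inequality is Cauchy–Schwarz in the plane. No bound on cumulative information is needed, and the comparison target is never followed through time. The argument also repairs a miscount: the undiscounted bounds were stated for $T+1$ rounds, but their proof covers only $T$. We prove them for $T$ rounds whenever $T\ge1$, and for $T+1$ rounds whenever $T\ge4$. For general priors, the last restriction is necessary.

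## 1. Introduction

In black-box optimization, an unknown function $f:\mathcal X\to\mathbb R$ is maximized from a limited number of costly evaluations. When the budget is too small to locate a maximizer, it is reasonable to pursue a slightly worse point that takes less information to identify, and to run several evaluations at once. The satisficing Thompson sampling-based parallel Bayesian optimization (STS-PBO) method of Song and Jiang [1] does both. Its main guarantee is a set of four regret bounds [1, Theorems 1–4].

The analysis comes from bandit learning. Russo and Van Roy [2] bound the regret of Thompson sampling through the information ratio, and extend the method to a fixed satisficing target in [3]. Arumugam and Van Roy [4] let the target minimize a rate-distortion loss at every step, and give the sequential form of the bounds considered here. Song and Jiang [1] carry that analysis over to parallel evaluations. In a related variant [5], the target meets a prescribed distortion threshold. Its distortion is then bounded by construction, which is not the case for the algorithm of [1, 4].

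The existing argument has several stages. It computes the expected decrease of the loss, and deduces a bound on the total information gained about the successive targets. It then splits the regret into two series. One is estimated by Cauchy–Schwarz over time and the information bound. The other is estimated by following a comparison target through all future posteriors, using the fact that its loss is a supermartingale.

In this work, we telescope the regret itself. The chain rule divides the minimal loss into a part removed by the next observation and a part that remains. The first part pays for sampling a point other than the target. The second bounds both the distortion of the target and the next minimal loss. After taking square roots, these facts combine into one inequality.

The chain-rule step is due to Arumugam and Van Roy [4, Lemmas 1 and 2], and we prove it again in the form needed. One-round potential inequalities are also an established technique; see the Burkholder method of Foster, Rakhlin and Sridharan [6] and the logarithmic Bellman potentials of Xu [7]. Our contributions are as follows.

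(i) We show that the square root of the minimal loss is a potential for the regret. This removes the cumulative information bound, the supermartingale for the comparison target, and the two separate series.

(ii) We obtain the synchronous and asynchronous bounds together, by summing the same inequality with two choices of coefficients.

(iii) We determine the horizons for which the undiscounted bound holds over $T+1$ rounds for every prior.

Section 2 fixes the notation, and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 concludes. The complete proof of the regret bounds is Appendix A.1.

## 2. Problem formulation

Let $\mathcal X$ be finite, and let $f:\mathcal X\to\mathbb R$ be a random function with integrable values. The Gaussian process prior of [1] is one example. Let $x_*$ maximize $f$, with ties broken by a fixed rule, and write
$$\Delta(x)=f(x_*)-f(x)\ge0 .$$

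The data available in round $t$ are denoted by $D_t$. The observations that arrive before the next round are denoted by $O_t$, so that $D_{t+1}=(D_t,O_t)$. We write $\mathbb E_t$ and $\mathbb I_t$ for expectation and mutual information under the conditional law given $D_t$. No particular noise model is required.

## 3. Parallel satisficing Thompson sampling revisited

*3.1 Targets and their loss*

A *target* in round $t$ is a random point $\tilde x\in\mathcal X$ drawn from a kernel $p(\cdot\mid f)$. The kernel may depend on $D_t$, and the draw uses randomness independent of $f$ and of the run of the algorithm. Thus $\tilde x$ is independent of $O_t$ given $(D_t,f)$, and it remains a target in round $t+1$. For $\beta>0$, its loss is
$$\mathcal L_\beta(\tilde x\mid D_t)=\mathbb I_t(\tilde x;f)+\beta\,\mathbb E_t[\Delta(\tilde x)^2].$$

In round $t$, STS-PBO chooses a target $\tilde x_t$ of minimal loss. It then dispatches $m$ points $x_{t,1},\dots,x_{t,m}$, drawn from $\mathbb P(\tilde x_t=\cdot\mid D_t)$ with fresh randomness. These points have a common expected regret
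$$r_t=\mathbb E_t[\Delta(x_{t,i})].$$
As in the analyses of [1, 4], the posterior and the minimization are taken to be exact.

*3.2 Synchronous and asynchronous rounds*

With $M$ workers, the two versions of the algorithm fit this description as follows.

| Version | $m$ | $O_t$ | Rounds |
|---|---|---|---|
| Synchronous | $M$ | the current batch and its results | $t\ge1$ |
| Asynchronous | $1$ | the next point to finish and its result | $t\ge M$ |

In the asynchronous version, $D_t$ consists of the first $t-M$ completed evaluations, and $O_t$ may concern a point dispatched in an earlier round.

Throughout, $\Gamma>0$ is a constant such that, for all $t$ and $i$,
$$\big(\mathbb E_t[f(\tilde x_t)-f(x_{t,i})]\big)^2\le\Gamma\,\mathbb I_t(\tilde x_t;O_t).\tag{1}$$
This is the hypothesis of [1, Eqs. (16) and (24)], where the constant is called $\Gamma_{syn}$ or $\Gamma_{asy}$.

## 4. Theoretical analysis

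*4.1 An inequality for one round*

Define the potential
$$\rho_t=\sqrt{\mathcal L_\beta(\tilde x_t\mid D_t)/\beta}.$$
Since $\tilde x_\tau$ minimizes the loss, every target $\tilde x$ in round $\tau$ satisfies
$$\rho_\tau\le\sqrt{\mathbb I_\tau(\tilde x;f)/\beta}+\epsilon,\qquad\text{where }\ \epsilon=\sqrt{\mathbb E_\tau[\Delta(\tilde x)^2]}.\tag{2}$$
Taking $\tilde x=x_*$ shows that the potential never exceeds $\sqrt{(\log|\mathcal X|)/\beta}$.

**Lemma 1.** If $C,c\ge0$ and $C^2\ge\beta\Gamma+(1+c)^2$, then in every round
$$r_t\le C\rho_t-c\,\mathbb E_t[\rho_{t+1}].\tag{3}$$

*4.2 Regret analysis of the synchronous and asynchronous versions*

In the next two theorems, $\tau$ is any round, $\tilde x$ is any target in that round, and $\epsilon$ is as in (2).

**Theorem 1.** (Discounted regret) Let $\gamma\in[0,1)$ and $\beta=\frac{1-\gamma^2}{(1-\gamma)^2m\Gamma}$. Then
$$\mathbb E_\tau\left[\sum_{t=\tau}^{\infty}\sum_{i=1}^m\gamma^{m(t-\tau)+i-1}\Delta(x_{t,i})\right]\le\frac{2\rho_\tau}{1-\gamma}\le2\sqrt{\frac{m\Gamma\,\mathbb I_\tau(\tilde x;f)}{1-\gamma^2}}+\frac{2\epsilon}{1-\gamma}.\tag{4}$$

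**Theorem 2.** (Undiscounted regret) Let $T\ge1$ be an integer and $\beta=T/\Gamma$. Suppose that $N=T$, or that $N=T+1$ and $T\ge4$. Then
$$\mathbb E_\tau\left[\sum_{t=\tau}^{\tau+N-1}\sum_{i=1}^m\Delta(x_{t,i})\right]\le2mT\rho_\tau\le2m\sqrt{\Gamma T\,\mathbb I_\tau(\tilde x;f)}+2mT\epsilon.\tag{5}$$

The choice $m=M$ gives the synchronous bounds [1, Theorems 1 and 2]. The choice $m=1$ gives the asynchronous bounds [1, Theorems 3 and 4]. In both (4) and (5), the second inequality is (2) with the value of $\beta$ substituted. This is the only place where $\tilde x$ enters.

*4.3 The number of rounds*

The undiscounted sums in [1] run from $\tau$ to $\tau+T$ and so contain $T+1$ rounds. The proofs there count $T$ rounds, both when adding the distortion terms and when applying Cauchy–Schwarz. They therefore establish the case $N=T$. Theorem 2 contains that case, and also proves the statement as printed for every $T\ge4$.

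To treat shorter horizons, keep $\beta=T/\Gamma$ and put
$$c_0=0,\qquad c_{k+1}=\sqrt{T+(1+c_k)^2}.$$
Applying Lemma 1 with $(C,c)=(c_N,c_{N-1}),\dots,(c_1,c_0)$ in successive rounds and adding gives, for every $N\ge1$,
$$\sum_{k=0}^{N-1}\mathbb E_\tau[r_{\tau+k}]\le c_N\rho_\tau.\tag{6}$$
This constant cannot be lowered for general priors.

**Proposition 1.** (Sharpness) Let $T,N\ge1$ be integers and $0<\lambda<c_N$. Take one worker, noiseless evaluations, $\beta=1$ and $\Gamma=T$. There are a finite set $\mathcal X$, a finitely supported prior, and a choice of minimizing targets such that (1) holds and
$$\sum_{t=1}^N\mathbb E[r_t]>\lambda\sqrt{\mathbb I(x_*;f)}.$$

For $T=1,2,3$, the values of $c_{T+1}$ are $2.61\ldots$, $4.31\ldots$ and $6.04\ldots$, each larger than $2T$. In the setting of Proposition 1, the right side of (5) for $\tau=1$ and $\tilde x=x_*$ equals $2T\sqrt{\mathbb I(x_*;f)}$. Hence the bound over $T+1$ rounds can fail at these three horizons, and (6) is its sharp replacement.

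The prior in this example is not Gaussian, and we do not decide these three cases for Gaussian priors alone. The example does exclude any proof that, like the one in [1], uses only (1) and the minimality of the targets.

## 5. Conclusions

The square root of the minimal rate-distortion loss controls the regret of satisficing Thompson sampling one round at a time. The discount factor, the horizon and the number of workers affect only the coefficients with which this inequality is summed. The order in which evaluations finish matters only through $\Gamma$. As in [1], the bounds are conditional on this constant, and estimating it for a given kernel and schedule is a separate problem.

## Appendix. Proofs

*A.1. Proofs of the regret bounds*

*Proof of Lemma 1*: Define $a,b\ge0$ by
$$\beta a^2=\mathbb I_t(\tilde x_t;O_t),\qquad \beta b^2=\mathbb I_t(\tilde x_t;f\mid O_t)+\beta\,\mathbb E_t[\Delta(\tilde x_t)^2].$$
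Given $(D_t,f)$, the target $\tilde x_t$ is independent of $O_t$. The chain rule therefore gives
$$\mathbb I_t(\tilde x_t;f)=\mathbb I_t(\tilde x_t;f,O_t)=\mathbb I_t(\tilde x_t;O_t)+\mathbb I_t(\tilde x_t;f\mid O_t),$$
so $a^2+b^2=\rho_t^2$.

The quantity $\beta b^2=\mathbb E_t[\mathcal L_\beta(\tilde x_t\mid D_{t+1})]$ is the expected loss of keeping the same target for another round. The next minimizer does at least as well, so Jensen's inequality gives $\mathbb E_t[\rho_{t+1}]\le b$. It also gives $\mathbb E_t[\Delta(\tilde x_t)]\le b$, and hence $r_t\le b+\sqrt{\beta\Gamma}\,a$ by (1). By Cauchy–Schwarz in $\mathbb R^2$,
$$r_t+c\,\mathbb E_t[\rho_{t+1}]\le\sqrt{\beta\Gamma}\,a+(1+c)\,b\le C\sqrt{a^2+b^2}=C\rho_t.\qquad\blacksquare$$

*Proof of Theorem 1*: Put $\delta=\gamma^m$, $C=2/(1-\delta)$ and $c=\delta C=C-2$. Since $1-\delta\le m(1-\gamma)$,
$$C^2-(1+c)^2=2C-1\ge C\ge\frac{1+\gamma}{m(1-\gamma)}=\beta\Gamma .$$
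Lemma 1 thus gives $r_t\le C\big(\rho_t-\delta\,\mathbb E_t[\rho_{t+1}]\big)$, which telescopes to
$$\sum_{t\ge\tau}\delta^{t-\tau}\,\mathbb E_\tau[r_t]\le C\rho_\tau .$$
Multiplying by $\sum_{i=1}^m\gamma^{i-1}=(1-\delta)/(1-\gamma)$ and using (2) proves (4). $\blacksquare$

*Proof of Theorem 2*: For $0\le k\le T$, put
$$C_k=\sqrt{(T-k)(4T-k)+k(k+1)/4},$$
so that $C_0=2T$. For $1\le k\le T$ we have $C_k\le2T-5k/4$, because the difference of the squares is $k(5k-4)/16\ge0$. Hence
$$C_{k-1}^2-C_k^2=T+1+2(2T-5k/4)\ge T+1+2C_k .$$
Since $\beta\Gamma=T$, Lemma 1 applies in round $\tau+k-1$ with $(C,c)=(C_{k-1},C_k)$. Summing over $k=1,\dots,T$ gives
$$\mathbb E_\tau\big[r_\tau+\dots+r_{\tau+T-1}+C_T\,\rho_{\tau+T}\big]\le2T\rho_\tau .$$
For $N=T$, drop the last term. If $T\ge4$, then $C_T^2=T(T+1)/4\ge T+1$, and Lemma 1 with $c=0$ shows that the last term is at least $r_{\tau+T}$. This covers $N=T+1$. Multiplying by $m$ and using (2) proves (5). $\blacksquare$

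*A.2. Proof of sharpness*

This subsection is not needed for Theorems 1 and 2.

*Proof of Proposition 1*: We measure information in bits; another base only rescales $f$. The example hides a binary word and reveals one block of it per round. The block lengths are chosen to make the Cauchy–Schwarz step in Lemma 1 tight.

**Parameters.** Set $b_0=1$ and
$$(a_j,b_j)=\frac{b_{j-1}}{c_{N-j+1}}\big(\sqrt T,\ 1+c_{N-j}\big),\qquad 1\le j\le N.$$
Then $a_j^2+b_j^2=b_{j-1}^2$, and the numbers
$$s_j=\sqrt T a_j+b_j=c_{N-j+1}b_{j-1}-c_{N-j}b_j$$
sum to $c_N$. Since $T\ge1$ and $a_j,b_j>0$, we have $s_j>b_{j-1}$. Choose $h_j\in(b_{j-1},s_j)$ with $\sum_{j=1}^Nh_j>\lambda$, and put $h_{N+1}=1>b_N$.

Let $n$ be large. Put $n_j=\lfloor n(1-b_j^2)\rfloor$ for $0\le j\le N$, and $n_{N+1}=n$. Positions $n_{j-1}+1,\dots,n_j$ form *block $j$*. All asymptotics below are for $n\to\infty$.

**The prior.** Give weights to the binary words of length $n$ as follows. Set $w(0^n)=1$. If the first $1$ of $e$ lies in block $j$, choose
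$$w(e)\in\big[2^{-nh_j^2-1},\,2^{-nh_j^2}\big].$$
The weight of a shorter word is the average weight of its extensions to length $n$. A generic choice makes $w$ injective on the words of each length.

At most $2^{n-n_{i-1}}$ words of length $n$ have their first $1$ in block $i$. Since $h_i>b_{i-1}$, their total weight is $o(1)$. Thus
$$w(0^{n_j})=(1+o(1))\,2^{n_j-n},\qquad0\le j\le N.\tag{7}$$
Every other word of length $n_j$ has weight at most $2^{-nh_i^2}$ for some $i\le j$, and $h_i>b_j$. For large $n$, therefore, $0^{n_j}$ has the largest weight among words of length $n_j$. By averaging, no shorter word has larger weight.

Let $\mathcal X$ be the set of binary words of length at most $n$. Let $\theta$ be uniform on $\{0,1\}^n$, and define
$$f(x)=-\sqrt{-\log w(x\oplus\theta)},$$
where $\oplus$ is bitwise addition after truncating $\theta$ to the length of $x$. Then $x_*=\theta$, $\mathbb I(x_*;f)=n$ and $\Delta(x)^2=-\log w(x\oplus\theta)$. All gaps are $O(\sqrt n)$.

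**The minimizers.** Suppose that in round $j\le N+1$ the first $k=n_{j-1}$ bits of $\theta$ are known and the others are uniform. This holds for $j=1$. For every $x$, the mean $\mathbb E_j[w(x\oplus\theta)]$ is the weight of a word of length at most $k$. For a target with kernel $p$ and marginal $q$, Jensen's inequality then gives
$$\mathcal L_1(\tilde x\mid D_j)=\mathbb E_j\left[\log\frac{p(\tilde x\mid f)}{q(\tilde x)\,w(\tilde x\oplus\theta)}\right]\ge-\log\sum_xq(x)\,\mathbb E_j[w(x\oplus\theta)]\ge-\log w(0^k).\tag{8}$$

For $j\le N$, let $S$ be the set of words of length $n_j$ that begin with the known bits. Choose the kernel
$$p(x\mid f)=\frac{w(x\oplus\theta)}{|S|\,w(0^k)},\qquad x\in S.$$
Its marginal is uniform on $S$, and it attains (8). The dispatched point is thus uniform on $S$. By injectivity of $w$, its value reveals exactly block $j$, so the supposition holds in round $j+1$.

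From round $N+1$ onward, take the known prefix of length $n_N$ as the target. It attains (8), reveals nothing new, and makes both sides of (1) zero.

**The regret.** Let $j\le N$. By (7), the target $\tilde x_j$ is a prefix of $\theta$ with probability $1-o(1)$. The dispatched point is a prefix of $\theta$ with probability $1/|S|=o(1)$. Consequently,
$$\mathbb E_j[\Delta(\tilde x_j)]=(b_j+o(1))\sqrt n,\qquad r_j=(h_j+o(1))\sqrt n .$$
Fano's inequality gives
$$\mathbb I_j(\tilde x_j;O_j)=\log|S|-o(n)=(a_j^2+o(1))\,n .$$
Since $0<h_j-b_j<\sqrt T a_j$, condition (1) holds with $\Gamma=T$ for large $n$. Finally, $\sum_{j=1}^N h_j>\lambda$ gives $\sum_{j=1}^N r_j>\lambda\sqrt n$ for large $n$. $\blacksquare$

## References

[1] Song, X., & Jiang, B. (2023). Parallel Bayesian optimization using satisficing Thompson sampling for time-sensitive black-box optimization. arXiv preprint arXiv:2310.12526.

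[2] Russo, D., & Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. Journal of Machine Learning Research, 17(1), 2442–2471.

[3] Russo, D., & Van Roy, B. (2022). Satisficing in time-sensitive bandit learning. Mathematics of Operations Research, 47(4), 2815–2839.

[4] Arumugam, D., & Van Roy, B. (2021). Deciding what to learn: A rate-distortion approach. In International Conference on Machine Learning, 373–382. arXiv:2101.06197.

[5] Arumugam, D., & Van Roy, B. (2022). Deciding what to model: Value-equivalent sampling for reinforcement learning. Advances in Neural Information Processing Systems, 35.

[6] Foster, D. J., Rakhlin, A., & Sridharan, K. (2018). Online learning: Sufficient statistics and the Burkholder method. In Conference on Learning Theory. arXiv:1803.07617.

[7] Xu, Y. (2026). Bellman-sufficient information complexity. arXiv preprint arXiv:2606.11171.
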